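# One-Dimensional Multi-Marginal Transport by Sorting Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced multi-marginal optimal transport rests on one theorem: on the real line, the quantile coupling of any number of probability measures minimizes the barycentric cost. Existing proofs go through the two-marginal problem, integral representations, duality, discretization, or local modifications of a transport plan. We give a short proof that uses none of these. Draw two independent samples from an optimal coupling and sort them in each coordinate. This preserves the marginals and, by the triangle inequality, lowers the cost unless the samples were already ordered. Hence they are ordered almost surely, which determines the coupling. The argument gives optimality and uniqueness together, allows atoms, and needs no moments. We also give a short proof that the sliced distance is a generalized metric, with the best constant in its triangle inequality.

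## 1 Introduction

Multi-marginal optimal transport compares several probability measures by minimizing an expected cost over their couplings. Cohen et al. [5] obtain a tractable version by averaging over one-dimensional projections. Their main result, Proposition 1 of [5], solves the problem on the line: the optimal coupling feeds a single uniform variable into all the quantile functions. Their algorithm and their theory of the sliced distance are built on this result.

The statement belongs to a classical family of rearrangement inequalities, due in general form to Lorentz [13] and Tchen [18]. Puccetti and Wang [16] give the history. The proof in [5] expands the cost into second moments and pairwise correlations, and then quotes the case of two marginals. The shortest way we know to make that proof self-contained is to write each pairwise term as a double integral of distribution functions, following Hoeffding [9] or Dall'Aglio [7], and to apply the Fréchet bound. This gives the optimal value quickly. To identify the optimizer, one must then analyze the equality case, pass from almost every threshold to every threshold, and recover the joint law from its pairs.

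Other routes treat all marginals at once. One can prove the discrete case by exchanges and then approximate [16]. One can show that comonotone sums are largest in convex order [15, 10, 6], and subtract from the second moments when these are finite. Closest to our argument, one can show that an optimal plan has monotone support [17, 1]. That step is usually obtained from dual potentials, or by cutting out small neighborhoods of two support points, recombining their masses, and controlling the error by continuity.

In this paper, we perform all the exchanges simultaneously, by replacing two independent samples with their coordinatewise minimum and maximum. The marginals are then preserved automatically, and the saving in cost is given by an exact identity. The proof has two steps. The second corresponds to the passage from pairs to the joint law in the Hoeffding route, and the first replaces everything before it. The only additional input is that the minimum is attained. This is presupposed by the definition in [5], and we include its standard proof.

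The ingredients have precedents. Replacing two points by their minimum and maximum is the uncrossing step of submodular optimization [14]. Independent copies appear in the usual proof of Hoeffding's identity [12]. Mixtures of order statistics were used to construct distributions with given marginals by Baker [2], and our sorting operation appears for bivariate copulas in Dolati and Úbeda-Flores [8]. Our contribution is to use this operation as the competitor in the transport problem, which we have not seen done elsewhere.

## 2 Background

Let $\mathcal M(\mathbb R^d)$ denote the Borel probability measures on $\mathbb R^d$. Fix $P\ge2$ and weights $\beta_1,\dots,\beta_P\ge0$ with sum $1$. For $x\in\mathbb R^P$, the weighted mean and the barycentric cost are

$$
m(x)=\sum_{p=1}^P\beta_px_p,\qquad
c(x)=\sum_{p=1}^P\beta_p\big(x_p-m(x)\big)^2=\sum_{p=1}^P\beta_px_p^2-m(x)^2. \tag{1}
$$

For $\mu_1,\dots,\mu_P\in\mathcal M(\mathbb R)$, let $\Pi$ be the set of their couplings, and put

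$$
\mathcal{MW}^2(\mu_1,\dots,\mu_P)=\min_{\pi\in\Pi}J(\pi),\qquad J(\pi)=\int c\,d\pi\in[0,\infty]. \tag{2}
$$

On $\mathbb R^P$, the order $x\le y$, the minimum $x\wedge y$, the maximum $x\vee y$ and the absolute value $|x|$ are all taken coordinatewise.

**Quantile coupling.** Write $C_\mu(t)=\mu((-\infty,t])$ and $C_\mu^{-1}(u)=\min\{t:C_\mu(t)\ge u\}$ for $0<u<1$. With $\mathcal U(0,1)$ the uniform measure, define

$$
\pi^\star=(C_{\mu_1}^{-1},\dots,C_{\mu_P}^{-1})_\#\,\mathcal U(0,1).
$$

Since $C_\mu^{-1}(u)\le t$ exactly when $u\le C_\mu(t)$, we have $\pi^\star\in\Pi$ and

$$
\pi^\star\{x:x\le t\}=\min_pC_{\mu_p}(t_p)\qquad\text{for all }t\in\mathbb R^P. \tag{3}
$$

**Slicing.** For $\mu\in\mathcal M(\mathbb R^d)$, let $\mu^\theta$ be its image under $x\mapsto\langle x,\theta\rangle$. With $\Theta$ the uniform probability measure on the sphere $S_{d-1}$, the distance introduced in [5] is given by

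$$
\mathcal{SMW}^2(\mu_1,\dots,\mu_P)=\int_{S_{d-1}}\mathcal{MW}^2(\mu_1^\theta,\dots,\mu_P^\theta)\,d\Theta(\theta).
$$

The sliced Wasserstein distance $\mathcal{SW}$ is defined in the same way from the quadratic Wasserstein distance $\mathcal W$.

## 3 Multi-Marginal Transport by Sorting Two Samples

We first solve the problem on the line and then turn to the sliced distance. Complete proofs are in Appendix A.

### 3.1 The One-dimensional Problem

Given a coupling $\pi$, let $X$ and $Y$ be independent with law $\pi$, and define

$$
T\pi=\tfrac12\operatorname{Law}(X\wedge Y)+\tfrac12\operatorname{Law}(X\vee Y).
$$

In words, we write the two samples as the rows of a $2\times P$ array, sort each column, and pick a row by a fair coin. Each column keeps its two entries, so $T\pi$ has the same marginals as $\pi$. Comparing an optimal $\pi$ with this one competitor yields the main result.

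**Proposition 1.** *For any $\mu_1,\dots,\mu_P\in\mathcal M(\mathbb R)$, the coupling $\pi^\star$ is optimal in (2). Thus*

$$
\mathcal{MW}^2(\mu_1,\dots,\mu_P)=\int_0^1\sum_{p=1}^P\beta_p\Big|C_{\mu_p}^{-1}(u)-\sum_{j=1}^P\beta_jC_{\mu_j}^{-1}(u)\Big|^2du. \tag{4}
$$

*If this value is finite and all weights are positive, then $\pi^\star$ is the only optimal coupling.*

This is Proposition 1 of [5], with the uniqueness assertion made precise. Neither condition for uniqueness can be dropped. If the value is infinite then every coupling is optimal, and a coordinate of weight zero can be coupled arbitrarily.

If $\mu_p$ is uniform on atoms $x_1^{(p)}\le\dots\le x_N^{(p)}$, its quantile function equals $x_i^{(p)}$ on $((i-1)/N,i/N)$. Then (4) becomes the sorting formula $\frac1N\sum_{i=1}^Nc(x_i^{(1)},\dots,x_i^{(P)})$ of [5, Corollary 2].

The next statement is not needed for Proposition 1. It shows that, by repeating the operation, one can prove optimality without knowing in advance that a minimizer exists.

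**Proposition 2.** *For every $\pi\in\Pi$, the iterates $T^n\pi$ converge weakly to $\pi^\star$. Consequently, $\int h\,d\pi^\star\le\int h\,d\pi$ for every continuous $h:\mathbb R^P\to[0,\infty)$ satisfying $h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$ for all $x,y$.*

The conclusion is a form of the Lorentz–Tchen inequality, and it applies to $h=c$ by identity (6) below. The iteration is analogous to approximating a symmetric rearrangement by polarizations [4].

### 3.2 The Sliced Distance

Formula (4) expresses $\mathcal{SMW}$ as a seminorm of a vector of quantile functions. This gives Propositions 3 and 4 of [5], with a stronger triangle inequality.

**Proposition 3.** *Let all weights be positive and let $\mu,\mu_1,\dots,\mu_P\in\mathcal M(\mathbb R^d)$. The following hold, with values in $[0,\infty]$.*

1. *$\mathcal{SMW}^2(\mu_1,\dots,\mu_P)=\frac12\sum_{i,j}\beta_i\beta_j\,\mathcal{SW}^2(\mu_i,\mu_j)$.*
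2. *$\mathcal{SMW}$ is unchanged when measures and weights are permuted together, and it vanishes exactly when $\mu_1=\dots=\mu_P$.*
3. *The generalized triangle inequality holds in the form*
$$
\mathcal{SMW}(\mu_1,\dots,\mu_P)\le\frac1{P-1}\sum_{p=1}^P\mathcal{SMW}(\mu_1,\dots,\mu_{p-1},\mu,\mu_{p+1},\dots,\mu_P),
$$
*and the constant cannot be lowered.*

In [5] the last inequality has constant $1$. Best constants in inequalities of this type are studied by Kiss, Marichal and Teheux [11]. Part 1 reduces questions about topology, sample complexity and barycenters to the corresponding questions for $\mathcal{SW}$, as in [5], and we do not revisit them. For the fact that $\mathcal{SW}$ and $\mathcal W$ induce the same topology on measures with finite second moments, see [3].

## 4 Conclusion

We derived the closed form for one-dimensional multi-marginal transport by testing an optimal coupling against a single competitor, obtained by sorting two independent samples. The only inequality needed for the cost is $|m(z)|\le m(|z|)$, and its equality case identifies the optimizer. The proof is the same for every number of marginals, so the classical two-marginal theorem comes out as a special case.

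## A Proofs

### A.1 The Closed Form

**Proposition 1 (restated).** *The coupling $\pi^\star$ minimizes $J$ over $\Pi$. It is the only minimizer if the minimum is finite and all weights are positive.*

*Proof.* Coordinates of weight zero do not enter $c$ and may be deleted. If the minimum is infinite, every coupling attains it. So assume that all weights are positive, and let $\pi$ be any minimizer, with $J(\pi)<\infty$. We show that $\pi=\pi^\star$. Let $X,Y$ be independent with law $\pi$.

**Step 1: almost surely, $X\le Y$ or $Y\le X$.** By (1) and the linearity of $m$,

$$
c(x)+c(y)=\sum_p\beta_p(x_p^2+y_p^2)-\tfrac12m(x+y)^2-\tfrac12m(x-y)^2. \tag{5}
$$

Replacing $(x,y)$ by $(x\vee y,x\wedge y)$ leaves the first two terms on the right unchanged and turns $x-y$ into $|x-y|$. Hence

$$
\Delta(x,y):=c(x)+c(y)-c(x\vee y)-c(x\wedge y)=\tfrac12\Big[m(|x-y|)^2-m(x-y)^2\Big]. \tag{6}
$$

By the triangle inequality, $\Delta(x,y)\ge0$, with equality only if $x\le y$ or $y\le x$. But $T\pi\in\Pi$ and $\pi$ is optimal, so $\mathbb E\,\Delta(X,Y)=2J(\pi)-2J(T\pi)\le0$. Therefore $\Delta(X,Y)=0$ almost surely.

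**Step 2: $\pi$ has the distribution function (3).** Fix $t\in\mathbb R^P$, put $A_p=\{x:x_p\le t_p\}$, and choose $i$ minimizing $\pi(A_i)=C_{\mu_i}(t_i)$. For any $j$, if $X\in A_i\setminus A_j$ and $Y\in A_j\setminus A_i$, then $X_i<Y_i$ and $X_j>Y_j$. By Step 1, this event has probability zero. The choice of $i$ and independence now give

$$
\pi(A_i\setminus A_j)^2\le\pi(A_i\setminus A_j)\,\pi(A_j\setminus A_i)=0.
$$

Thus $\pi(A_1\cap\dots\cap A_P)=\pi(A_i)=\min_pC_{\mu_p}(t_p)$, and $\pi=\pi^\star$ by (3). Finally, $J(\pi^\star)$ is the right side of (4). ∎

**Attainment of the minimum.** For completeness, we recall why (2) has a minimizer. The set $\Pi$ is tight, since each of its members gives mass at most $\sum_p\mu_p(\mathbb R\setminus[-R,R])$ to the complement of $[-R,R]^P$. By Helly's selection theorem, a tight sequence of probability measures on $\mathbb R^P$ has a subsequence converging weakly to a probability measure. So some minimizing sequence $\pi_n$ converges weakly to a limit $\pi$, which lies in $\Pi$ because the coordinate maps are continuous. For each $k$,

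$$
\int\min(c,k)\,d\pi=\lim_n\int\min(c,k)\,d\pi_n\le\inf_\Pi J.
$$

Letting $k\to\infty$ shows that $\pi$ is a minimizer.

### A.2 Repeated Sorting

*Proof of Proposition 2.* Put $\pi_n=T^n\pi\in\Pi$. Fix $t$, and define $A_p$ and $i$ as in Step 2. For $j\ne i$, let $a_n=\pi_n(A_i\setminus A_j)$ and $b_n=\pi_n(A_j\setminus A_i)$, so that $a_n\le b_n$.

Label each point $x$ by $(\mathbf 1_{x_i>t_i},\mathbf 1_{x_j>t_j})$. This labeling commutes with $\wedge$ and $\vee$. Sorting two points therefore preserves their unordered pair of labels, except that $\{(0,1),(1,0)\}$ becomes $\{(0,0),(1,1)\}$. For two independent samples from $\pi_n$, the exception has probability $2a_nb_n$. Counting the expected number of labels $(0,1)$ gives

$$
a_{n+1}=a_n-a_nb_n\le a_n-a_n^2.
$$

So $a_n$ decreases to a limit $a\ge0$ with $a\le a-a^2$, which forces $a=0$. Hence

$$
0\le\min_pC_{\mu_p}(t_p)-\pi_n\{x:x\le t\}\le\sum_{j\ne i}\pi_n(A_i\setminus A_j)\longrightarrow0.
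$$

By (3), the distribution functions of $\pi_n$ converge everywhere to that of $\pi^\star$, which gives weak convergence. The hypothesis on $h$ gives $\int h\,d\pi_{n+1}\le\int h\,d\pi_n$. Thus, for every $k$,

$$
\int\min(h,k)\,d\pi^\star=\lim_n\int\min(h,k)\,d\pi_n\le\int h\,d\pi,
$$

and we let $k\to\infty$. ∎

### A.3 Metric Properties of the Sliced Distance

*Proof of Proposition 3.* For $\nu\in\mathcal M(\mathbb R^d)$, let $q_\nu(\theta,u)=C_{\nu^\theta}^{-1}(u)$. This function is jointly measurable, since $\{q_\nu\le t\}=\{(\theta,u):u\le C_{\nu^\theta}(t)\}$. For measurable $v:S_{d-1}\times(0,1)\to\mathbb R^P$, put

$$
\|v\|_c=\Big(\int_{S_{d-1}}\int_0^1\sum_p\beta_p\big(v_p-m(v)\big)^2\,du\,d\Theta\Big)^{1/2}\in[0,\infty].
$$

This is an $L^2$ norm of a linear function of $v$, so it is homogeneous and subadditive. It is unchanged when the same function is added to every coordinate. From now on let $v=(q_{\mu_1},\dots,q_{\mu_P})$. By Proposition 1, $\mathcal{SMW}(\mu_1,\dots,\mu_P)=\|v\|_c$.

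*Part 1.* For two marginals with equal weights, the cost is $(x_1-x_2)^2/4$. Proposition 1 therefore gives $\mathcal{SW}^2(\mu_i,\mu_j)=\iint(v_i-v_j)^2\,du\,d\Theta$. Now integrate the identity $c(v)=\frac12\sum_{i,j}\beta_i\beta_j(v_i-v_j)^2$.

*Part 2.* Permutation invariance and vanishing on equal measures follow from Part 1. The converse is the usual Cramér–Wold argument, also used in [5]. If $\|v\|_c=0$, then $v_1=\dots=v_P$ almost everywhere, so $\mu_1^\theta=\dots=\mu_P^\theta$ for almost every $\theta$. The characteristic functions of the $\mu_p$ then agree on almost every line through the origin. By continuity they agree everywhere, so the measures coincide.

*Part 3.* Let $v^{(p)}$ be $v$ with its $p$-th coordinate replaced by $q_\mu$. Then

$$
\sum_{p=1}^Pv^{(p)}=(P-1)\,v+(q_\mu,\dots,q_\mu),
$$

and hence

$$
(P-1)\|v\|_c=\Big\|\sum_pv^{(p)}\Big\|_c\le\sum_p\|v^{(p)}\|_c.
$$

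This is the stated inequality. For sharpness, take distinct Dirac masses $\mu_1$ and $\mu$, and set $\mu_2=\dots=\mu_P=\mu$. The term $p=1$ vanishes, and each of the other $P-1$ terms equals $\|v\|_c\in(0,\infty)$, so equality holds. ∎
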